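# Exact Learning Curves of Nonsmooth Deterministic Machines at Almost Every Teacher

Claude

*Autonomous unpublished manuscript*

A deterministic machine with $m$ parameters is chosen at random among those that reproduce $t$ noiseless examples. Amari, Fujita, and Shinomoto showed that, under the annealed approximation, its generalization error is $\varepsilon(t)\sim m/t$ when the error has a nondegenerate directional derivative $a$ at the teacher. We remove the approximation while leaving the machine merely measurable. For any input distribution and any prior density, and at almost every teacher satisfying their hypothesis, $\varepsilon(t)\sim G(a)/t$. The coefficient depends on $a$ alone, is an average over a cell of a Poisson hyperplane tessellation, and is smaller than $m$. The correct parameter need not be unique, and redundant parameters are allowed under a volume condition. We also consider every teacher for which the prior gives weight to arbitrarily small positive errors. There the annealed curve is asymptotically exact if it is $o(1/t)$, and has the right order if it is $O(1/t)$. Neither condition on the annealed curve can be relaxed.

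## 1 Introduction

Amari *et al.* (1992) divided learning curves into four types. Their main subject was the deterministic machine with a noiseless teacher, for which they found the law $m/t$ when the correct parameter is unique and the law $B/t^2$ when the correct parameters have positive measure. They required no differentiability of the machine. The price was the annealed approximation, and a one-parameter example of theirs has the true curve $2/(3t)$.

Later work avoided the approximation in several ways. Amari (1993) obtained $m/t$ for the entropic error of regular machines. Ikeda and Amari (1996) studied the region of consistent parameters as a random polyhedron. Poisson limits are known for statistical models whose densities jump across smoothly parametrized boundaries (Ibragimov and Has'minskii 1981; Chernozhukov and Hong 2004). For large perceptrons, the replica calculations of Györgyi and Tishby (1990) and Opper and Haussler (1991) were put on a rigorous basis by Barbier *et al.* (2019). These results use smooth boundaries or a particular architecture.

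For general machines there are bounds, in terms of information and the VC dimension (Haussler *et al.* 1994), error shells (Haussler *et al.* 1996), or localized priors (Catoni 2007). They do not identify the coefficient. Marcu and Prügel-Bennett (2019) expressed the annealed curve through the distribution of errors and studied approximate corrections. They pointed out that an exact answer requires the correlations between machines.

The present paper shows that, near almost every teacher of the kind considered in 1992, these correlations are forced: the derivative $a$ determines them to all orders. This gives an exact law without smoothness of the machine, which to our knowledge is new. We then determine which annealed curves can be trusted without further information. The two noisy types are not treated.

The geometric part uses the metric differentiation theorem of Kirchheim (1994). It also uses an idea from the theory of embeddings into $L^1$, that additivity of a distance along lines forces its cuts to be half-spaces (Cheeger and Kleiner 2010; see also Lee and Raghavendra 2010).

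## 2 Main Results

Inputs $x_1,x_2,\ldots$ are drawn independently from a distribution $P$ on $R^n$. A machine with parameter $w$ in an open set $W\subset R^m$ answers $+1$ if $f(x,w)>0$ and $-1$ otherwise, where $f$ is any Borel function. The prior $q$ is any probability distribution on $W$ with a density. The teacher is the machine $w_0$. Let $d(w,w')$ be the probability that two machines disagree, and let $\ell(w)=d(w,w_0)$.

Put $I_t(w)=1$ if $w$ agrees with the teacher on $x_1,\ldots,x_t$, and $I_t(w)=0$ otherwise. Define

$$Z_t=\int I_t\,dq,\qquad \delta_t=1-Z_{t+1}/Z_t .$$

Brackets denote the average over examples, with the teacher fixed. The generalization error and its annealed approximation are

$$\varepsilon(t)=\langle\delta_t\rangle,\qquad \varepsilon_{\rm an}(t)=1-\langle Z_{t+1}\rangle/\langle Z_t\rangle .$$

We also consider the error of the posterior majority vote and the entropic error,

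$$\varepsilon_B(t)=\text{Prob}\{\delta_t>1/2\},\qquad \varepsilon_c(t)=-\langle\log(1-\delta_t)\rangle .$$

Amari *et al.* assume that $a(e)=\lim_{r\downarrow0}\ell(w_0+re)/r$ exists and is positive for every unit vector $e$, and their calculation uses the finiteness of $\int a(e)^{-m}d\Omega$ over the sphere. We call this the *original hypothesis*. We start from a weaker condition on the coordinate directions:

$$\limsup_{r\to0}\ \ell(w_0+re_i)/|r|<\infty,\qquad i=1,\ldots,m. \tag{D}$$

At almost every teacher satisfying (D), we shall find a seminorm $a$ such that

$$t\,\ell(w_0+v/t)\to a(v)\quad\text{in measure on bounded sets of } v. \tag{2.1}$$

Its rank $j$ is the dimension of $R^m/\ker a$. We identify this quotient with $R^j$, on which $a$ is a norm.

Write $[u,v]$ for the set of hyperplanes of $R^j$ that meet the segment from $u$ to $v$. In Case 1 below there is a unique measure $\Lambda$ on hyperplanes with

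$$\Lambda[u,v]=a(u-v)\quad\text{for all }u,v. \tag{2.2}$$

Cut $R^j$ by a Poisson process of hyperplanes with intensity $\Lambda$, and let $K$ be the cell containing the origin. Denoting volume by $|K|$, we put

$$G(a)=\Big\langle \frac1{|K|}\int_K a(v)\,dv\Big\rangle .$$

Case 1. At almost every teacher satisfying the original hypothesis, $j=m$ and

$$\varepsilon(t)\sim \frac{G(a)}t,\qquad \varepsilon_c(t)\sim\frac jt .$$

The same formulas hold at almost every teacher satisfying (D) for which $j\ge1$ and $t^j\langle Z_t\rangle$ does not tend to zero (Theorem 1).

Case 2. Let the teacher be any one with $q\{0<\ell\le r\}>0$ for all $r>0$. If $\varepsilon_{\rm an}(t)=o(1/t)$, then

$$\varepsilon(t)\sim\varepsilon_{\rm an}(t).$$

If $\varepsilon_{\rm an}(t)=O(1/t)$, the two curves have the same order (Theorem 2).

## 3 The True and the Annealed Errors

Let $V(r)=q\{\ell\le r\}$, and assume in this section that $V(r)>0$ for $r>0$. Put

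$$N_t=\int\ell I_t\,dq,\qquad R_t=tN_t/Z_t .$$

Averaging over $x_{t+1}$ gives

$$t\varepsilon(t)=\langle R_t\rangle,\qquad \varepsilon_{\rm an}(t)=\frac{\langle N_t\rangle}{\langle Z_t\rangle}=\frac{\int r(1-r)^t\,dV}{\int(1-r)^t\,dV}.$$

The mean error of the machines with $\ell\le r$ is the nondecreasing function

$$g(r)=\int_0^r\{1-V(s)/V(r)\}\,ds. \tag{3.1}$$

We compare the given machine with the *nested machine* having the same $V$. Its input is uniform on $[0,1]$, and $w$ errs exactly when $x<\ell(w)$. If $\rho$ is the least of $t$ such inputs, the nested machine has $Z_t=V(\rho)$ and $N_t/Z_t=g(\rho)$. Part (i) below is the classical extremal property of comonotone sums (see Dhaene *et al.* 2002).

**Lemma 1.** *For every machine, $Z_t>0$ almost surely, and the following hold.*

(i) *$\langle\varphi(Z_t)\rangle\le\langle\varphi(V(\rho))\rangle$ for every nonnegative, convex, nonincreasing $\varphi$ on $(0,1]$.*

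(ii) $\displaystyle \varepsilon(t)\ge\langle g(\rho)\rangle\ge\int_{r>0}\frac{r-g(r)}{V(r)}(1-r)^t\,dV(r).$

*Proof.* The expected mass eliminated from $\{\ell\le r\}$ is at most $trV(r)$. Hence $\text{Prob}\{Z_t=0\}\le tr$ for every $r>0$.

Let $Q$ be the quantile function of $V$. After adjoining a dummy parameter to break ties, we may write $\ell=Q(U)$, with $U$ uniform on $(0,1)$ under $q$. For $0<z\le1$, the quantity $(z-Z_t)_+$ is at most the mass eliminated from $\{U\le z\}$. Thus

$$\langle(z-Z_t)_+\rangle\le\int_0^z\{1-(1-Q(u))^t\}\,du=\langle(z-V(\rho))_+\rangle .$$

Each $\varphi$ in (i) is a constant plus a positive mixture of the functions $(z-\cdot)_+$, which proves (i).

For (ii), put $\bar Q(u)=u^{-1}\int_0^uQ$ and $\psi=\bar Q'=(Q-\bar Q)/u\ge0$. Then $\bar Q(0+)=0$ and $\bar Q(V(r))=g(r)$. We claim that every set $S$ of positive measure satisfies

$$\frac1{q(S)}\int_S\ell\,dq\ \ge\ c:=\int_S\psi(U)\,dq .$$

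If $c>0$, choose $v\in(0,1]$ with $\bar Q(v)=c$. The function

$$h(u)=Q(u)-c-v\psi(u)=(u-v)\psi(u)+\bar Q(u)-\bar Q(v)$$

is nonpositive for $u<v$ and nonnegative for $u>v$. Therefore $\int_Sh(U)\,dq\ge\int_0^vh=-cv$, which is the claim.

Take $S=\{I_t=1\}$ and average. This gives

$$\varepsilon(t)\ge\int_0^1\psi(u)(1-Q(u))^t\,du=\langle\bar Q(V(\rho))\rangle=\langle g(\rho)\rangle .$$

The last inequality in (ii) follows from $u\le V(Q(u))$. ∎

Call $V$ *doubling* if $V(2r)\le DV(r)$ for some $D$ and all $r>0$, and *slowly varying* if $V(2r)/V(r)\to1$ as $r\to0$. The second property implies the first. We write $b=V(1/t)$, take $t\ge2$, and let $C$ denote constants independent of $t$.

If $V$ is doubling and $\kappa=\log_2D$, then $V(sr)\le Ds^\kappa V(r)$ for $s\ge1$. Consequently,

$$\int e^{-tr/4}dV\le Cb,\qquad \frac b4\le\langle Z_t\rangle\le Cb,\qquad r-g(r)\ge\frac r{2D}. \tag{3.2}$$

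**Lemma 2.**

(i) *If $V$ is doubling, then $\langle R_t^2\rangle\le C$ and $\langle\log Z_t\rangle=\log b+O(1)$.*

(ii) *If $V(sr)/V(r)\to s^\lambda$ as $r\to0$ for every $s>0$, where $\lambda\ge0$, then $\langle Z_t\rangle\sim\Gamma(1+\lambda)b$ and $t\varepsilon_{\rm an}(t)\to\lambda$.*

(iii) *$t\varepsilon_{\rm an}(t)$ is bounded if and only if $V$ is doubling. It tends to zero if and only if $V$ is slowly varying.*

*Proof.* Put $M_t=\int e^{t\ell/4}I_t\,dq$, so that $\langle M_t\rangle\le Cb$ when $V$ is doubling. As in localized PAC-Bayesian bounds, Jensen's inequality gives

$$R_t/4\le\log(M_t/Z_t). \tag{3.3}$$

Now $\log_+^2(M_t/b)\le M_t/b$. Since the density of $t\rho$ is at most 1, Lemma 1(i) gives

$$\langle\log_+^2(b/Z_t)\rangle\le\int_0^1\log^2(Ds^{-\kappa})\,ds<\infty .$$

Together with $\langle\log Z_t\rangle\le\log\langle Z_t\rangle$, these prove (i).

For (ii), substitute $r=s/t$. The functions $V(s/t)/b$ converge to $s^\lambda$ and are bounded by $D(1+s)^\kappa$. Integration by parts and dominated convergence give $\langle Z_t\rangle/b\to\Gamma(1+\lambda)$ and $t\langle N_t\rangle/b\to\lambda\Gamma(1+\lambda)$.

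The two "if" statements in (iii) follow from (3.2) and (ii). Conversely, suppose $t\varepsilon_{\rm an}\le A$. By Markov's inequality, for $t\ge16A$,

$$2V(2A/t)\ge\langle Z_t\rangle\ge e^{-16A}V(8A/t),$$

so $V$ is doubling. If moreover $t\varepsilon_{\rm an}\to0$, then $t\langle N_t\rangle/b\to0$. Hence $\{V(4/t)-V(1/t)\}/b\to0$, and $V$ is slowly varying. ∎

## 4 Hyperplanes from Pairwise Disagreements

The probability that several machines all survive depends on the union of their error regions. In general, pairwise disagreements do not determine it. They do so when they are given by a norm.

**Lemma 3.** *Let $a$ be a norm on $R^j$. Let $A_t(v)$, $v\in R^j$, be measurable sets of inputs with $A_t(0)=\emptyset$ and*

$$tP\big(A_t(u)\triangle A_t(v)\big)\to a(u-v)\quad\text{for all }u,v.$$

*Then exactly one measure $\Lambda$ satisfies (2.2). It is translation invariant, and for all $v_1,\ldots,v_k$,*

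$$tP\Big(\bigcup_iA_t(v_i)\Big)\to\Lambda\Big(\bigcup_i[0,v_i]\Big). \tag{4.1}$$

*The same holds for intersections.*

*Proof.* Associate with an input $x$ the set $S=\{v\in\mathbb Q^j:x\in A_t(v)\}$. Let $\Sigma_t$ be $t$ times its law, restricted to the space of nonempty subsets of $\mathbb Q^j$ with the product topology. The sets $\{S:v\in S\}$ are compact and open, cover this space, and each have bounded $\Sigma_t$-mass. Every subsequence therefore has a further subsequence along which $\Sigma_t$ converges vaguely to a measure $\Sigma$. Masses of compact open sets converge, so

$$\Sigma\{S\text{ separates }u\text{ and }v\}=a(u-v),\qquad u,v\in\mathbb Q^j .$$

*The sets are half-spaces.* Let $z$ be a rational point of the segment from $u$ to $v$. The sets that separate $z$ from both $u$ and $v$ have measure

$$\tfrac12\{a(u-z)+a(z-v)-a(u-v)\}=0 .$$

Hence, for almost every $S$, both $S$ and $S'=\mathbb Q^j\setminus S$ are closed under rational convex combinations. Both are nonempty, since $0\in S'$. Their closures are convex and cover $R^j$.

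A rational point interior to the closure of $S$ lies in the convex hull of $S$. It is therefore a convex combination of affinely independent points of $S$. The coefficients are rational, so the point belongs to $S$. The same is true of $S'$. It follows that the two closures have disjoint interiors and that neither is all of $R^j$. By the separation theorem, they are the two closed sides of a hyperplane. This hyperplane is a Borel function of $S$, because the distance from any point to $S$ is. Let $\Lambda$ be the image of $\Sigma$.

A hyperplane through a rational point $z$ strictly separates $z-re_i$ from $z+re_i$ for some $i$. Such hyperplanes have measure at most $2r\sum_i a(e_i)$ for every rational $r>0$, and so measure zero. Thus (2.2) holds for rational points, and so does (4.1) along the subsequence.

A hyperplane meeting a cube meets one of its edges. The hyperplanes meeting a rational cube of side $r$ therefore have measure $O(r)$. This shows that $\Lambda$ is locally finite and extends (2.2) to all points. Replacing $v_i$ by $v_i'$ changes either side of (4.1) by at most $\sum_i a(v_i-v_i')+o(1)$, so (4.1) extends as well.

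*The measure is unique.* Let $\Lambda$ be any measure satisfying (2.2). It is locally finite by the argument just given. Represent it on pairs $(e,p)$, with hyperplane $\{y:e\cdot y=p\}$ and $|e|=1$, giving equal weight to $(e,p)$ and $(-e,-p)$.

Let $\chi$ be a continuous radial probability density of compact support, and let $\omega$ be its one-dimensional marginal. For all $z,v$ and $r>0$,

$$a(v)=\frac1r\int\chi(y-z)\,\Lambda[y,y+rv]\,dy=\int\frac1r\Big|\int_{p-e\cdot z-re\cdot v}^{p-e\cdot z}\omega(s)\,ds\Big|\,d\Lambda .$$

Letting $r\to0$ gives

$$a(v)=\int|e\cdot v|\,\omega(p-e\cdot z)\,d\Lambda(e,p).$$

A finite even measure $\nu$ on the sphere is determined by the function $v\mapsto\int|e\cdot v|\,d\nu$ (Schneider 2014, Section 3.5). The $e$-marginal of $\omega(p-e\cdot z)\,d\Lambda$ is therefore a measure $\nu$ that depends only on $a$. So $\Lambda$ and $d\nu\,dp$ give the same integral to every function $1_J(e)\,\omega(p-e\cdot z)$, with $J$ Borel.

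Let $h(e,p)$ be continuous with compact support. Partition the sphere into small sets $J_i$, and choose $u_i\in J_i$. The two measures agree on

$$\sum_i1_{J_i}(e)\int h(u_i,s)\,\omega(p-s\,e\cdot u_i)\,ds .$$

Taking first the support of $\chi$ small and then the partition fine, we approximate $h$ uniformly, with supports in a fixed compact set. Hence $d\Lambda=d\nu\,dp$.

This measure is translation invariant and does not depend on the subsequence, which proves (4.1). Intersections follow by inclusion and exclusion. ∎

## 5 The Prior near a Typical Teacher

Distant parameters may give the same or nearly the same dichotomy. We therefore work in the space $Y$ of all measurable dichotomies, modulo $P$-null sets, with distance $d$. It is a complete separable metric space. Let $F:W\to Y$ be the Borel map sending a parameter to its dichotomy. Let $\mu$ be the image of $q$, and put $y_0=F(w_0)$. Then $V(r)=\mu(B(y_0,r))$, where $B(y_0,r)$ is the closed ball.

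Representatives $y(x)$ can be chosen jointly measurable: approximate $y$ within $2^{-k}$ by the first suitable member of a dense sequence, and take the upper limit. By Fubini's theorem, $Z_t=\int I_t\,d\mu$ almost surely.

We use two published facts. Here $\mathcal H^j$ is Hausdorff measure.

(K) If $\Phi$ is a Lipschitz map from a compact set $T\subset R^k$ into a metric space, then for almost every $z\in T$ there is a seminorm $a_z$, measurable in $z$, with

$$d(\Phi(u),\Phi(v))=a_z(u-v)+o(|u-z|+|v-z|),\qquad u,v\in T.$$

This is Theorem 2 of Kirchheim (1994), applied to a Lipschitz extension of $\Phi$ into the space of bounded sequences.

(F) If $\mu'$ is a finite Borel measure on $Y$ and $\limsup_{r\to0}\mu'(B(y,r))/r^j>\eta>0$ on a Borel set $S$, then $\mathcal H^j(S)\le c_j\mu'(S)/\eta$ (Federer 1969, 2.10.19).

**Lemma 4.** *The following hold for $q$-almost every $w_0$ satisfying (D).*

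(i) *There is a seminorm $a$ satisfying (2.1). For almost every $e$, the directional derivative equals $a(e)$ if it exists.*

(ii) *Suppose that $j=m$, or that $j\ge1$ and $t^j\langle Z_t\rangle\not\to0$. Then there are $\theta\in(0,\infty)$ and Borel maps $y_t:R^j\to Y$, with $y_t(0)=y_0$, such that*

$$t\,d(y_t(u),y_t(v))\to a(u-v)\quad\text{locally uniformly.} \tag{5.1}$$

*For each $L$, the restriction of $t^j\mu$ to $B(y_0,L/t)$ differs by $o(1)$ in total variation from the image under $y_t$ of the measure $\theta\,dv$ on $\{a\le L\}$.*

*Proof. Step 1: Lipschitz pieces.* We adapt the classical argument for real functions with partial derivatives (Federer 1969, 3.1.4 and 3.1.8). Let $E_k$ consist of the $w$ with $|w|\le k$ such that $w+re_i\in W$ and $d(w,w+re_i)\le k|r|$ for all $i$ and all $|r|\le1/k$. These sets are coanalytic, hence Lebesgue measurable, and their union is the set where (D) holds.

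Put $\eta=2^{-m-2}/m$. By the one-dimensional density theorem and Fubini's theorem, we can choose compact sets $E_k\supset E^0\supset\cdots\supset E^m$, losing arbitrarily little measure, and $0<r_0\le1/k$ with the following property. If $w\in E^i$ and $r\le r_0$, then $w+se_i\in E^{i-1}$ for a fraction at least $1-\eta$ of the $s\in[-r,r]$.

Start from $w\in E^m$ and move in this way along $e_m,\ldots,e_1$. We reach a fraction at least $1-m\eta$ of the cube $w+[-r,r]^m$, and every point reached is within $d$-distance $mkr$ of $w$. If $w,w'\in E^m$ and $|w-w'|_\infty=r\le r_0$, their cubes share a fraction at least $2^{-m}$ of their volume. Some point is therefore reached from both, and $d(w,w')\le2mkr$. Since $d\le1$, the map $F$ is Lipschitz on $E^m$.

Thus countably many compact *pieces*, on each of which $F$ is Lipschitz, cover almost all teachers satisfying (D). At a density point of a piece, (K) gives (2.1). For fixed $e$, almost every point $w_0$ of a piece is a limit of points $w_0+re$ of that piece with $r\downarrow0$. Fubini's theorem in $(w_0,e)$ completes the proof of (i).

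*Step 2: Charts.* Fix $j\ge1$. A *chart* is a bi-Lipschitz map $\Phi$ from a compact set $T\subset R^j$ into $Y$. Call a Borel subset of $Y$ *negligible* if it meets the image of every chart in an $\mathcal H^j$-null set. We claim that the teachers of rank $j$ mapped into a given negligible set form a null set.

A seminorm of rank $j$ is a norm on some coordinate $j$-plane. Fix a piece, such a plane, and a slice of the piece parallel to it. Consider the points $w$ of the slice where (K) holds with a seminorm that is a norm on this plane. Each satisfies, for some $k$,

$$d(w,w')\ge|w-w'|/k\quad\text{for all $w'$ in the slice with }|w-w'|<1/k .$$

For given $k$, the points with this property form a closed set, and $F$ is a chart on each compact subset of it of diameter less than $1/k$. So the points under consideration that map into the negligible set are null in the slice. Fubini's theorem proves the claim. When $j=m$, the same argument shows that countably many charts cover the images of almost all teachers of rank $m$.

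For general $j$, let $Y_j$ be the Borel set of $y$ with $\limsup_{r\to0}\mu(B(y,r))/r^j>0$. If $V(r)=o(r^j)$, then $\langle Z_t\rangle=\langle V(\rho)\rangle=o(t^{-j})$. Hence $t^j\langle Z_t\rangle\not\to0$ implies $y_0\in Y_j$.

By (F), $Y_j$ is a countable union of Borel sets of finite $\mathcal H^j$-measure. In each of them, choose a countable family of charts covering as much measure as possible. What remains is negligible. Therefore, in both situations of (ii), almost every teacher has $y_0=\Phi(z_0)$ for a chart $\Phi:T\to Y$ in a fixed countable family.

*Step 3: Good points of a chart.* Let $\mu_\Phi$ be the pullback to $T$ of the restriction of $\mu$ to $\Phi(T)$. Lebesgue-almost every $z_0\in T$ has these properties:

(a) It is a density point of $T$, and (K) holds there with a norm $\tilde a$.

(b) For some $\theta\in[0,\infty)$, the total variation of $\mu_\Phi-\theta\,dz$ on the ball of radius $r$ about $z_0$ is $o(r^j)$.

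(c) $\mu\big(B(\Phi(z_0),r)\setminus\Phi(T)\big)=o(r^j)$.

Property (b) is Lebesgue's differentiation theorem. Property (c) follows from (F), applied to subsets of $\Phi(T)$ and to the restriction of $\mu$ to the complement of $\Phi(T)$.

The image of the exceptional set is $\mathcal H^j$-null, so by Step 2 almost every teacher of rank $j$ avoids it. The points where $\theta=0$ form a $\mu_\Phi$-null set, so $q$-almost every teacher avoids their image too.

Let $y_t(v)$ be the image under $\Phi$ of the point of $T$ nearest to $z_0+v/t$, with ties broken lexicographically. This point is $z_0+v/t+o(1/t)$, locally uniformly in $v$, because $z_0$ is a density point. Hence (5.1) holds with $\tilde a$.

Since $\Phi$ is bi-Lipschitz, the sets $t\{\Phi^{-1}(B(y_0,L/t))-z_0\}$ are uniformly bounded. By (a), they differ from $\{\tilde a\le L\}$ by volume $o(1)$. Properties (b) and (c) now give the statement about total variation, again with $\tilde a$.

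*Step 4: Identifying the norm.* On the part of a piece that $F$ maps into $\Phi(T)$, the map $\Psi=\Phi^{-1}\circ F$ is Lipschitz. Extend it to $R^m$. By Rademacher's theorem, almost every $w_0$ in this part is a density point at which $\Psi$ has a derivative $\Psi'$. Comparing the two expansions given by (K), we get $a(v)=\tilde a(\Psi'v)$. Since $a$ has rank $j$, the map $\Psi'$ induces a linear isometry from $(R^m/\ker a,a)$ onto $(R^j,\tilde a)$. ∎

## 6 Case 1: A Typical Teacher with Finite Directional Derivatives

Take a teacher as in Lemma 4(ii). Then $V(r)\sim\theta\,|\{a\le1\}|\,r^j$, and so $C^{-1}r^j\le V(r)\le Cr^j$ on $(0,1]$. Lemma 2 shows that $t^j\langle Z_t\rangle$ has a positive finite limit and that

$$t\varepsilon_{\rm an}(t)\to j,\qquad\langle R_t^2\rangle\le C,\qquad-\langle\log Z_t\rangle=j\log t+O(1). \tag{6.1}$$

Let $A(y)$ be the set where $y$ disagrees with $y_0$. Lemma 3 applies to $A_t(v)=A(y_t(v))$, and gives

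$$\Big\langle\prod_{i=1}^kI_t(y_t(v_i))\Big\rangle=\Big\{1-P\Big(\bigcup_iA_t(v_i)\Big)\Big\}^t\to\text{Prob}\{v_1,\ldots,v_k\in K\}. \tag{6.2}$$

The cell $K$ almost surely contains a neighborhood of the origin, and $\langle|K|\rangle=\int e^{-a(v)}dv<\infty$.

Let $\delta(K,H)$ be the fraction of the volume of $K$ that a hyperplane $H$ cuts off from the origin. Define a measure on $(0,1)$ by

$$\Pi(J)=\big\langle\Lambda\{H:\delta(K,H)\in J\}\big\rangle .$$

It has no atoms, because $K$ is convex and $d\Lambda=d\nu\,dp$. By (2.2), $\int\delta\,d\Pi=G(a)$. By uniqueness in Lemma 3, $\Pi$ depends only on the linear isometry class of $a$.

*Moments of $\delta_t$.* For $k\ge1$, the conditional mean of $t\delta_t^k$ given the first $t$ examples is $X_t/(t^jZ_t)^k$, where

$$X_t=t^{jk}\int tP\Big(\bigcap_{i=1}^kA(y^i)\Big)\prod_{i=1}^kI_t(y^i)\,d\mu(y^i).$$

We show that, in distribution,

$$(t^jZ_t,\,X_t)\to\Big(\theta|K|,\ \theta^k\int_{K^k}\Lambda\Big(\bigcap_i[0,v_i]\Big)dv_1\cdots dv_k\Big). \tag{6.3}$$

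First restrict all integrations on the left to $B(y_0,L/t)$, and replace $K$ by $K\cap\{a\le L\}$ on the right. The variables are then uniformly bounded. By Lemma 4, those on the left can be written as integrals over $v$, with a deterministic error $o(1)$. Lemma 3, (6.2), and bounded convergence show that all mixed moments converge. This proves the restricted version of (6.3).

To remove the restriction, put $\Delta=t^j\int_{\ell>L/t}(1+t\ell)I_t\,d\mu$. The omitted part of $t^jZ_t$ is at most $\Delta$, and that of $X_t$ is at most $k(t^jZ_t)^{k-1}\Delta$. Now $t^jZ_t$ has bounded mean, and

$$\langle\Delta\rangle\le C\int_L^\infty s^{j+1}e^{-s}ds .$$

Both omitted parts thus tend to zero in probability as $L\to\infty$, uniformly in $t$. This proves (6.3).

It follows that $X_t/(t^jZ_t)^k$ converges in distribution to $\int\delta(K,H)^k\,d\Lambda(H)$. It is at most $R_t$, so it is uniformly integrable by (6.1). Hence

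$$t\langle\delta_t^k\rangle\to\int\delta^k\,d\Pi,\qquad k=1,2,\ldots$$

Equivalently, the finite measures $t\delta\,\text{Prob}\{\delta_t\in d\delta\}$ on $[0,1]$ converge weakly to $\delta\,\Pi(d\delta)$. In particular,

$$t\varepsilon(t)\to G(a),\qquad t\varepsilon_B(t)\to\Pi\big((\tfrac12,1)\big).$$

*The entropic error.* The logarithm is unbounded, so we must control values of $\delta_t$ near 1. Let $0<\eta\le1/2$. For large $t$, choose $r=C\eta^{1/(2j)}/t$ so that $V(r)\ge2\eta^{1/2}t^{-j}$. If $Z_{t+1}<\eta Z_t$, then $\delta_t>1/2$ and at least one of the following occurs:

1. $Z_t>\eta^{-1/2}t^{-j}$.
2. The first $t$ examples eliminate at least a quarter of the mass of $B(y_0,r)$.
3. The example $x_{t+1}$ alone eliminates at least a quarter of that mass.

By Markov's inequality, these events have probabilities at most $C\eta^{1/2}$, $4tr$, and $4r$. The union $\mathcal E$ of the first two depends only on the first $t$ examples. Therefore

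$$t\,\text{Prob}\{\mathcal E,\ \delta_t>1/2\}\le2\langle R_t1_{\mathcal E}\rangle\le C\,\text{Prob}\{\mathcal E\}^{1/2}.$$

We conclude that $t\,\text{Prob}\{\delta_t>1-\eta\}\le C\eta^{1/(4j)}$, with $C$ independent of $\eta$ and of large $t$. The contribution of $\{\delta_t>1-\eta\}$ to $t\varepsilon_c(t)$ thus vanishes uniformly as $\eta\to0$. Weak convergence now gives $t\varepsilon_c(t)\to-\int\log(1-\delta)\,d\Pi$. Since $\sum_{s<t}\varepsilon_c(s)=-\langle\log Z_t\rangle$, (6.1) identifies the limit:

$$-\int\log(1-\delta)\,d\Pi=j. \tag{6.4}$$

*Comparison with the annealed coefficient.* Let $h(K,y)\ge0$ be invariant under simultaneous translation of $K$ and $y$. By stationarity,

$$\big\langle1_{\{y\in K\}}h(K,y)/|K|\big\rangle=\big\langle1_{\{-y\in K\}}h(K,0)/|K|\big\rangle .$$

Integrating over $y$ gives the familiar fact that the origin may be replaced by a uniform point of $K$. If $H$ divides $K$ into fractions $\beta$ and $1-\beta$, we obtain

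$$G(a)=\Big\langle\int2\beta(1-\beta)\,d\Lambda\Big\rangle,\qquad \Pi\big((\tfrac12,1)\big)=G_B(a):=\Big\langle\int\min(\beta,1-\beta)\,d\Lambda\Big\rangle ,$$

while (6.4) becomes

$$j=\Big\langle\int\{-\beta\log\beta-(1-\beta)\log(1-\beta)\}\,d\Lambda\Big\rangle .$$

The last integrand is at least $4\beta(1-\beta)\log2$. This is the comparison used by Haussler *et al.* (1994), and it gives $G(a)\le j/(2\log2)$.

Finally, the original hypothesis implies (D). By Lemma 4(i), it also gives $m\,|\{v\in R^m:a(v)\le1\}|=\int a(e)^{-m}d\Omega<\infty$, so that $j=m$. We have established the following.

**Theorem 1.** *Let $f$ be Borel, let $P$ be arbitrary, and let $q$ have a density. For $q$-almost every teacher satisfying (D), the seminorm $a$ in (2.1) exists. If its rank is $j=m$, or if $j\ge1$ and $t^j\langle Z_t\rangle\not\to0$, then*

$$\varepsilon(t)\sim\frac{G(a)}t,\qquad\varepsilon_B(t)\sim\frac{G_B(a)}t,\qquad\varepsilon_c(t)\sim\varepsilon_{\rm an}(t)\sim\frac jt .$$

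*The coefficients depend only on $a$, and $0<G(a)\le j/(2\log2)<j$. In particular, these conclusions hold with $j=m$ at $q$-almost every teacher satisfying the original hypothesis, whether or not the correct parameter is unique.*

Remark 1. Condition (D) is often automatic. Suppose the output changes a bounded number of times when one parameter varies, as in any finite feedforward network of threshold or piecewise polynomial elements. Then $F$ has bounded variation along each coordinate line. Its variation is monotone and so is differentiable almost everywhere. Hence (D) holds at almost every teacher, for every $P$.

Remark 2. The volume condition holds if the correct parameters contain a smooth $(m-j)$-dimensional submanifold, near which the prior density is bounded below and $\ell$ is at most a constant times the distance to the submanifold. Indeed, then $V(r)\ge C^{-1}r^j$.

The condition cannot simply be omitted when $j<m$. Take a uniform prior on $(0,1)^2$, and let each input test, with equal probabilities, either $u<w_1$ or $u<\sigma(w_2)$. Here $u$ is uniform on $[0,1]$, and $\sigma$ is the distribution function of a number with independent, identically biased binary digits. Since $\sigma'=0$ almost everywhere, $j=1$. But $\sigma^{-1}$ is Hölder continuous with some exponent $\gamma>0$. Thus $V(r)\le Cr^{1+\gamma}$, which rules out $\varepsilon_c(t)\sim1/t$.

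## 7 Case 2: An Arbitrary Teacher with a Fast Annealed Curve

Now fix any teacher with $V(r)>V(0)$ for all $r>0$. Suppose that $V$ is doubling, and fix $0<\eta<1/2$.

*Upper bound.* Let $r_-=\inf\{r\ge0:V(r)\ge(1-\eta/2)b\}\le1/t$. Put $b'=(1-\eta)b$ and $\mathcal E=\{Z_t<b'\}$. On $\mathcal E$, a mass at least $\eta b/2$ has been eliminated from $\{\ell\le r_-\}$, so

$$1_{\mathcal E}\le\frac2{\eta b}\int_{\ell\le r_-}(1-I_t)\,dq .$$

A union bound over the examples gives

$$\langle(1-I_t(w'))I_t(w)\rangle\le t\ell(w')(1-\ell(w))^{t-1}.$$

With (3.2), it follows that $\langle M_t1_{\mathcal E}\rangle\le Cb\,tr_-/\eta$. Also, by Lemma 1(i) and doubling,

$$\langle\log_+(b'/Z_t)\rangle\le t\int_0^{r_-}\log\frac{V(r_-)}{V(r)}\,dr\le C\,tr_- .$$

On $\mathcal E$ we use (3.3) in the form $R_t/4\le M_t/b'+\log_+(b'/Z_t)$. Outside $\mathcal E$ we use $Z_t\ge b'$. Thus

$$\varepsilon(t)\le\frac{\langle N_t\rangle}{(1-\eta)b}+\frac{Cr_-}{\eta}. \tag{7.1}$$

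On the other hand,

$$\frac{\langle N_t\rangle}b\ge\frac{g(1/t)}4=\frac14\int_0^{1/t}\{1-V(r)/b\}\,dr\ge\frac{\eta r_-}8 .$$

Hence $\varepsilon\le C\varepsilon_{\rm an}$.

Suppose $V$ is slowly varying, and fix $L$. For large $t$ with $r_->0$, comparison with $V(r_-/2)$ gives $V(Lr_-)\le(1-\eta/4)b$. The last lower bound then becomes $L\eta r_-/16$. Since $L$ is arbitrary, the second term of (7.1) is negligible compared with the first. Using $\langle Z_t\rangle\sim b$ and letting $\eta\to0$, we get $\limsup\varepsilon/\varepsilon_{\rm an}\le1$.

*Lower bound.* For every $r_1>0$, Lemma 1(ii) gives

$$\varepsilon(t)\ge\inf_{0<r\le r_1}\Big\{1-\frac{g(r)}r\Big\}\cdot\frac1{V(r_1)}\int_{[0,r_1]}r(1-r)^t\,dV. \tag{7.2}$$

The infimum is at least $1/(2D)$. If $V$ is slowly varying, (3.1) shows that it tends to 1 as $r_1\to0$.

Suppose first that $V(0)>0$, in which case $V$ is slowly varying. Fix $r_1<1$. The part of $\langle N_t\rangle$ beyond $r_1$ is at most $(1-r_1)^t$. The whole is at least a positive constant times $(1-r_1/2)^t$, since $V(r_1/2)>V(0)$. Letting $t\to\infty$ and then $r_1\to0$ in (7.2) gives $\liminf\varepsilon/\varepsilon_{\rm an}\ge1$.

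Suppose next that $V(0)=0$. For large $t$, put $r_+=\inf\{r:V(r)\ge(1+\eta)b\}$. Then $r_+>1/t$ and $r_+\to0$. Since $r(1-r)^t$ decreases for $r\ge1/t$,

$$\langle N_t\rangle\ge\eta b\,r_+e^{-2tr_+}.$$

For an integer $L\ge2$, doubling and $V(r_+/2)<2b$ give

$$\int_{r>Lr_+}r(1-r)^t\,dV\le Cb\,r_+\sum_{i\ge L}(i+1)^{\kappa+1}e^{-itr_+}.$$

As $tr_+\ge1$, this is at most $\eta\langle N_t\rangle$ for some $L$ independent of $t$. Take $r_1=Lr_+$ in (7.2). We have $V(r_1)\le Cb$, so $\varepsilon\ge C^{-1}\varepsilon_{\rm an}$. If $V$ is slowly varying, then $V(r_1)\le(1+\eta+o(1))b$. In that case $\liminf\varepsilon/\varepsilon_{\rm an}\ge(1-\eta)/(1+\eta)$, and we let $\eta\to0$.

*Necessity.* The nested machine has $\varepsilon(t)\le\langle\rho\rangle=1/(t+1)$. Its two curves therefore cannot have the same order if $t\varepsilon_{\rm an}$ is unbounded.

Suppose $V$ is doubling but not slowly varying. There are $\eta>0$ and arbitrarily small $r$ with $V(2r)\ge(1+\eta)V(r)$. For these $r$,

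$$g(2r)-g(r)\ge\frac\eta{1+\eta}\{r-g(r)\}\ge\frac{\eta r}{2D(1+\eta)} .$$

For the nested machine, $\varepsilon_{\rm an}-\varepsilon=\text{Cov}(g(\rho),V(\rho))/\langle Z_t\rangle$. Both functions are nondecreasing, so the covariance is at least

$$\text{Prob}\{\rho\le r\}\,\text{Prob}\{\rho\ge2r\}\,\{g(2r)-g(r)\}\{V(2r)-V(r)\}.$$

At $t=\lceil1/r\rceil$ this gives $\varepsilon_{\rm an}-\varepsilon\ge C^{-1}/t$. Since $\varepsilon_{\rm an}=O(1/t)$, the ratio of the curves does not tend to 1.

Lastly, suppose a machine has $\varepsilon(t)=o(1/t)$. Lemma 1(ii) gives $g(1/t)\le4\varepsilon(t)$, so $g(r)/r\to0$. By (3.1), $1-V(r/2)/V(r)\le2g(r)/r$, and $V$ is slowly varying. Combining these facts with Lemma 2(iii), we obtain the second theorem.

**Theorem 2.** *Suppose that $q\{0<\ell\le r\}>0$ for all $r>0$.*

(i) *If either $\varepsilon_{\rm an}(t)$ or $\varepsilon(t)$ is $o(1/t)$, then $\varepsilon(t)\sim\varepsilon_{\rm an}(t)$.*

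(ii) *If $\varepsilon_{\rm an}(t)=O(1/t)$, then $\varepsilon(t)/\varepsilon_{\rm an}(t)$ stays between two positive constants.*

*If $\varepsilon_{\rm an}$ is not $o(1/t)$, some machine with the same annealed curve violates the conclusion of (i). If it is not $O(1/t)$, some such machine violates the conclusion of (ii).*

Remark 3. Under the assumption of the theorem, part (i) applies whenever the correct parameters have measure $P_0>0$, whatever the shape of their boundary. If $V(r)=P_0+C'r+o(r)$ with $C'>0$, as in the second type of Amari *et al.*, then $\langle N_t\rangle\sim C'/t^2$. Their law $\varepsilon(t)\sim C'/(P_0t^2)$ is therefore exact, including its coefficient.

## 8 Discussions

The two noiseless types behave differently when the annealed approximation is removed. The second keeps its coefficient. The first keeps its order and, at almost every teacher, a universal form, but the coefficient $m$ must be replaced by the smaller number $G(a)$.

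When $j=1$, we may take $a(v)=|v|$. The cell extends distances $u$ and $v$ on the two sides of the origin, where $u$ and $v$ are independent exponential variables of mean 1. Hence

$$G=\Big\langle\frac{u^2+v^2}{2(u+v)}\Big\rangle=\frac23,\qquad G_B=\frac{\langle u+v\rangle}4=\frac12 .$$

The value $2/3$, which Amari *et al.* computed for a half plane with Gaussian inputs, thus holds for every measurable one-parameter machine at almost every teacher satisfying their hypothesis. When $a(v)=\sum_i|v_i|$, the cell is a product of such intervals, and $G=2j/3$. We have no closed form for a general norm.

The words "almost every" cannot be removed from Theorem 1. Let $x$ be uniform on $[0,1]$, let $w$ be uniform on the unit ball, and put $f(x,w)=x-|w|$. The teacher $w_0=0$ is the unique correct parameter and satisfies the original hypothesis. This is a nested machine with $V(r)=r^m$, so

$$\varepsilon(t)=\frac m{(m+1)(t+1)} .$$

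For $m=1$ the coefficient is $1/2$ instead of $2/3$. At this teacher the derivative describes the distance from each student to the teacher, but not the distance between two students. Lemma 4 shows that, among the teachers covered by the hypotheses of Theorem 1, this can happen only on a null set.
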